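# The Full Trade-Off Between Accumulated Divergence and Identification Error in Adaptive Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raginsky's Meta-Theorem limits the probability of identifying a controlled stochastic system in terms of the Kolmogorov entropy of the uncertainty set and the expected sum of one-step information divergences. We treat this sum as a random variable and determine which joint laws it can have with the metric identification error. For an arbitrary uncertainty set we give one explicit criterion that is both necessary and sufficient, up to an additive term logarithmic in the divergence and an arbitrarily small failure probability. In the single-scale setting of the original theorem, the additive term is one bit in each direction. The original inequality is an endpoint of the resulting family of bounds. We deduce its sharp form for every concave cost, an almost sure entropy bound with the optimal constant, and pathwise regret bounds for adaptive regulation that need neither persistent excitation nor Gaussian noise.

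## I. Introduction

How much information must a feedback loop gather before the plant can be located, and how much can be left to luck? Building on Zames's metric view of adaptation [2], Raginsky [1] answered the first question on average. Let $S_T$ be the sum, along a trajectory, of the divergences between the transition kernels of the plant and arbitrary auxiliary kernels. His Meta-Theorem states that, for a plant drawn uniformly from a largest $\varepsilon$-packing $\Lambda_\varepsilon$ of the uncertainty set $\Lambda$,

$$
H_\rho(\varepsilon;\Lambda)\,\min_{\theta\in\Lambda_\varepsilon}\Pi_\theta\{\hat\theta_T=\theta\}\le \mathbb E S_T+\log 2 . \tag{1}
$$

Here $H_\rho$ is the Kolmogorov entropy and $\Pi_\theta$ is the closed-loop law. Three questions remain:

1. What can be said about the distribution of $S_T$? In Gaussian regulation, $S_T$ is proportional to the realized regret, whose mean can be dominated by rare runs.
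2. How do accuracy requirements at different scales combine?
3. Which list of inequalities exhausts what is true in this generality?

We answer all three. Consider, for each $\theta\in\Lambda$, a joint law for a divergence budget $\xi$ and an error radius $r$. Up to an additive $O(\log(2+\xi))$ in the budget and an arbitrarily small failure probability, a tight family of such laws can be met if and only if some probability measure $\pi$ satisfies

$$
\mathbb E_\theta\Big[\log\frac1{\pi(B(\theta,r))};\ \xi\le s\Big]\le \mathbb E_\theta(\xi\wedge s)
\qquad\text{for all }\theta\in\Lambda,\ 0\le s<\infty . \tag{2}
$$

Theorem 1 gives necessity and contains (1). Theorem 2 gives sufficiency. Nothing is lost in the radius.

Bounds of the type (1) have been extended in several ways. Inequalities for general losses appear in [3], [4]. The interactive Fano method of Chen et al. [5] allows any prior, reference law and $f$-divergence. Bongole et al. extend it to tail risks [6] and minimax quantiles [7], and Xu [8] uses it in a Bellman framework. These results refine the treatment of the *loss*, while information enters through a deterministic divergence between laws of whole trajectories. Pathwise information certificates for adaptive sensing are studied in [9], where the two-point converse again passes through such a divergence. We know of no earlier description of the possible joint laws of the accumulated divergence and the error.

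Several of our tools are borrowed. Necessity combines the Donsker–Varadhan inequality with the stopping argument behind Lenglart's inequality [10]. Measuring complexity by masses of balls is the idea of majorizing measures [11]. The same quantity, and the device of coding the first entry of a random list that falls in a ball, are used in lossy compression by Kontoyiannis and Zhang [12]. The main new step is an explicit embedding, Lemma 1, that turns (2) into a schedule for releasing information. It is modeled on the barycenter constructions of Dubins and Gilat [13] and Azéma and Yor [14]; Rogers [15] solves a related joint-law problem for martingale maxima.

Sections V and VI revisit the applications of [1] to identification and control, with hypotheses on expectations replaced by hypotheses on events of positive probability.

## II. The ingredients: closed loops, auxiliary kernels, accumulated divergence

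Let $(\Theta,\rho)$ be a complete separable metric space and let $\Lambda\subseteq\Theta$. We write $B(\theta,r)$ for a closed ball, with $B(\theta,\infty)=\Theta$. The entropy $H_\rho(\varepsilon;\Lambda)$ is the logarithm of the largest size of a set $\Lambda_\varepsilon\subseteq\Lambda$ with pairwise distances at least $\varepsilon$. Logarithms are natural, $a\wedge b=\min(a,b)$, and $\mathbb E[X;E]=\mathbb E[X1_E]$.

A *set-up* on $\Lambda$ has a finite horizon $T$, outputs $Y_t$ and inputs $U_t$ in standard Borel spaces, and the following components, where $Z_t=(Y_t,U_t)$:

- system kernels $P_{\theta,t}(dy_t\mid z^{t-1})$ for each $\theta\in\Lambda$;
- a controller, given by kernels $\gamma_t(du_t\mid z^{t-1},y_t)$;
- auxiliary kernels $Q_t(dy_t\mid z^{t-1})$;
- an identification algorithm $\hat\theta_T=\hat\theta_T(Z^T)\in\Theta$.

Only the system kernels depend on $\theta$. Connecting the controller to the system gives the law $\Pi_\theta$ of $Z^T$, with expectation $\mathbb E_\theta$. Connecting it to the auxiliary kernels gives a law $\mathbb Q$. Under $\Pi_\theta$, the *accumulated divergence* is

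$$
S_t=\sum_{k=1}^tD_k,\qquad D_k=D\big(P_{\theta,k}(\cdot\mid Z^{k-1})\,\big\|\,Q_k(\cdot\mid Z^{k-1})\big)\in[0,\infty].
$$

For fixed $\theta$, it is nondecreasing in $t$ and is determined by $Z^{t-1}$.

## III. Prelude: balanced laws and metric complexity

**Definition 1.** A family $(\mu_\theta)_{\theta\in\Lambda}$ of laws of a pair $(\xi,r)\in[0,\infty]^2$ is *balanced* if (2), with expectations taken under $\mu_\theta$, holds for some Borel probability measure $\pi$ on $\Theta$. It is *tight* if $\sup_\theta\mu_\theta\{\xi>b\}\to0$ as $b\to\infty$.

The left side of (2) is the information delivered by the runs that finish within budget $s$. The right side is the amount spent by all runs before they exceed that budget. Increasing $\xi$ or $r$ preserves balance.

One might hope to replace $\pi$ by the Kolmogorov entropy. This is impossible, even up to a constant factor.

**Proposition 1.** Let $m,b\ge1$ be integers and $a=b\log2$. There are two finite metric spaces with the same entropy at every scale, and a law for $r$, with the following property. A constant budget $\xi$ is balanced on the first space only if $\xi\ge ma$, whereas $\xi=2a+2\log 2$ is balanced on the second.

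*Proof.* Take a rooted tree with $N_k=e^{2^ka}$ nodes at depth $k=1,\dots,m$ and all leaves at depth $m$. Place distinct leaves at distance $2^{-i}$, where $i$ is the depth of their last common ancestor. The entropy depends only on the numbers $N_k$. Let $r=2^{-k}$ with probability $2^{-k}$ for $1\le k\le m$, and $r=\infty$ otherwise.

In the first tree, nodes of equal depth have equally many children. For any $\pi$, the average of $\pi(B(\theta,2^{-k}))$ over the leaves is $1/N_k$. Averaging (2) and applying Jensen's inequality gives $\xi\ge\sum_k2^{-k}\log N_k=ma$.

In the second tree, only the ancestors of one leaf $o$ branch. At most $N_k$ leaves have an ancestral line that first differs from that of $o$ at depth $k$. Give each of them mass $2^{-k-1}/N_k$, and give $o$ the remaining mass, which is at least $1/2$. For such a leaf, the balls of radius $2^{-i}$ with $i<k$ contain $o$. Hence

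$$
\mathbb E\log\frac1{\pi(B(\theta,r))}\le\log2+2^{1-k}(k\log2+2^ka)\le 2a+2\log2 .
$$

The same bound holds at $o$. ∎

## IV. The Meta-Theorem and its converse

Throughout this section,

$$
\lambda(x)=x+3\log(1+x)+5 .
$$

**Theorem 1.** Consider any set-up, and let $\pi$ be the law of $\hat\theta_T$ under $\mathbb Q$.

(a) For every $\theta\in\Lambda$, $s\in[0,\infty]$ and Borel $f:\Theta\to[0,\infty]$,

$$
\mathbb E_\theta\big[f(\hat\theta_T);\,S_T\le s\big]\le\mathbb E_\theta(S_T\wedge s)+\log\int e^f\,d\pi . \tag{3}
$$

(b) The laws of $\big(\lambda(S_T),\rho(\hat\theta_T,\theta)\big)$ under $\Pi_\theta$, $\theta\in\Lambda$, are balanced, with this $\pi$.

*Proof.* (a) Let $\Pi'$ be the closed-loop law that uses $P_{\theta,t}$ at time $t$ if $S_t\le s$, and $Q_t$ otherwise. This is well defined because $S_t$ is known before $Y_t$ is drawn. Since $S_t$ is nondecreasing, the laws of $Z^t$ under $\Pi'$ and $\Pi_\theta$ agree on $\{S_t\le s\}$. The controller contributes nothing to the chain rule, so

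$$
D(\Pi'\|\mathbb Q)=\mathbb E_\theta\sum_{t=1}^TD_t1\{S_t\le s\}\le\mathbb E_\theta(S_T\wedge s).
$$

The left side of (3) is at most $\int f(\hat\theta_T)\,d\Pi'$. By the Donsker–Varadhan inequality, this is at most $D(\Pi'\|\mathbb Q)+\log\int e^fd\pi$.

(b) Fix $\theta$ and $s<\infty$, and put

$$
S=S_T,\qquad \ell=\log(1+S\wedge s),\qquad J=-\log\pi\big(B(\theta,\rho(\hat\theta_T,\theta))\big).
$$

Under $\mathbb Q$, the variable $e^{-J}$ is the distribution function of $\rho(\hat\theta_T,\theta)$ evaluated at that same variable. Hence $J$ is stochastically dominated by a standard exponential variable under $\mathbb Q$.

The functions $x/2$ and $(x-2\log(1+x))_+$ are nondecreasing on $[0,\infty)$. The exponential of each has integral at most $2$ against $e^{-x}dx$. So (3) gives, for all finite $u\ge0$,

$$
\mathbb E_\theta[J;S\le u]\le2\,\mathbb E_\theta(1+S\wedge u), \tag{4}
$$

and also

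$$
\mathbb E_\theta[J;S\le s]\le\mathbb E_\theta(S\wedge s)+\log2+2\,\mathbb E_\theta[\log(1+J);S\le s]. \tag{5}
$$

To bound the last term we use the identities

$$
\frac{1\{S\le s\}}{1+S}=\frac{1\{S\le s\}}{1+s}+\int_0^s\frac{1\{S\le u\}}{(1+u)^2}\,du,
\qquad
\frac{1+S\wedge s}{1+s}+\int_0^s\frac{1+S\wedge u}{(1+u)^2}\,du=1+\ell .
$$

Together with (4), they show that $\mathbb E_\theta[J/(1+S);S\le s]\le2(1+\mathbb E_\theta\ell)$. Moreover,

$$
\log(1+J)\le\log\big(4(1+S)\big)+\frac J{4(1+S)} .
$$

Substituting in (5) yields

$$
\mathbb E_\theta[J;S\le s]\le\mathbb E_\theta(S\wedge s)+3\,\mathbb E_\theta\ell+1+5\log2\le\mathbb E_\theta\big(\lambda(S)\wedge\lambda(s)\big).
$$

This is (2) at the level $\lambda(s)$. At levels below $\lambda(0)$, the left side of (2) vanishes. ∎

We now show that balance is also sufficient.

**Theorem 2.** Let $0<\eta\le1$.

(a) For every tight balanced family $(\mu_\theta)$ there is a set-up on $\Lambda$ with the following property. For each $\theta\in\Lambda$, the trajectory $Z^T\sim\Pi_\theta$ can be coupled with $(\xi,r)\sim\mu_\theta$ so that

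$$
S_T\le\lambda(\xi)\ \text{ a.s.},\qquad \Pr\{\rho(\hat\theta_T,\theta)\le r\}\ge1-\eta . \tag{6}
$$

(b) Suppose instead that all $\mu_\theta$ equal one law, under which $\xi$ is finite, $r$ takes countably many positive values, and

$$
\mathbb E[H_\rho(r;\Lambda);\,\xi\le s]\le\mathbb E(\xi\wedge s)\qquad\text{for all }s\ge0 .
$$

Then the same conclusion holds with $S_T\le\xi+\log2+\eta$.

The proof rests on the following lemma, which is proved in Appendix I.

**Lemma 1.** Let $\xi,J$ be finite nonnegative random variables with $\mathbb E[J;\xi\le s]\le\mathbb E(\xi\wedge s)$ for all $s\ge0$. On an extension of the probability space there are $\tau\in[0,\xi]$ and $X\in[0,J]$ such that $J-X=\xi-\tau$ and

$$
\mathbb E[X;\,a\le\tau\le b]\le\int_a^b\Pr\{\tau>u\}\,du\qquad(0\le a\le b<\infty). \tag{7}
$$

The lemma describes a schedule. The system spends divergence on a lottery that releases $X$ nats once $\tau$ nats have been spent, and (7) says that the spending covers the expected release. The remaining $J-X$ nats are then bought outright, for a total cost of $\xi$.

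*Proof of Theorem 2.* We begin with (a). The input space is a single point.

*Step 1: the schedule.* Fix $\theta$, take $(\xi,r)\sim\mu_\theta$, and put $B=B(\theta,r)$ and $J=-\log\pi(B)$. Tightness and (2) make $\xi$ and $J$ finite a.s., so Lemma 1 applies.

Realize $(\tau,X,\xi,r)$ as a Borel function of a uniform point $(\omega,\omega')\in(0,1)^2$, with $\tau=t(\omega)$ for the quantile function $t$ of $\tau$. This representation depends on $\theta$, but the law of $(\omega,\omega')$ does not.

For an integer $M$, let $K=\lceil M\omega\rceil$. Set $t_0=0$, $t_k=t(k/M)$ for $0<k<M$, and $t_M=\infty$. Then

$$
t_{K-1}\le\tau\le t_K,\qquad \Pr\{\tau>t_{k-1}\}\le\Pr\{K\ge k\}. \tag{8}
$$

Call $k$ *good* if $t_k-t_{k-1}\le\eta$, and *bad* otherwise. Choose $b$ with $\sup_\theta\mu_\theta\{\xi>b\}\le\eta/2$. At most $b/\eta+1$ bad indices have $t_{k-1}\le b$, and $t_{K-1}>b$ implies $\xi>b$. Hence a single large $M$ gives $\Pr\{K\text{ is bad}\}\le\eta$ for all $\theta$. Set $T=M+1$.

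*Step 2: the auxiliary law.* Draw $(\omega,\omega')$ uniformly and, independently, an infinite list $\vartheta_1,\vartheta_2,\dots$ of independent samples from $\pi$. The output $Y_K$ consists of $(\omega,\omega')$ and the list. All other outputs up to time $M$ are blank.

The last output $Y_T$ equals $\vartheta_i$ with probability

$$
w_i=\frac1{4i(1+\log i)^2},
$$

and is otherwise a fresh sample from $\pi$. An integral comparison gives $\sum_iw_i\le1/2$. The identification algorithm returns $\hat\theta_T=Y_T$.

*Step 3: the system $\theta$.* The pair $(\omega,\omega')$ is again uniform and is displayed at time $K$. Only the laws of the list and of $Y_T$ change. Put $y=J-X=\xi-\tau$.

- If $K$ is bad, nothing changes.
- If $K$ is good and $X<\log2$, the list is unchanged and $Y_T\sim\pi(\cdot\mid B)$.
- If $K$ is good and $X\ge\log2$, let $m=\lceil2e^y\rceil$. Condition the list to have an entry in $B$ among its first $m$, and let $Y_T$ be the first such entry.

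Given $\theta$, all the quantities needed at time $T$ can be read from $Y_K$. On histories that the system cannot produce, set $P_{\theta,t}=Q_t$. We have $\hat\theta_T\in B$ whenever $K$ is good, which proves the second half of (6).

*Step 4: the divergence up to time $M$.* In the third case, the conditioning event has probability

$$
1-(1-e^{-J})^m\ge1-\exp(-2e^{-X})\ge e^{-X},
$$

because $1-e^{-2x}\ge x$ on $[0,1/2]$. Given $(\omega,\omega')$, the divergence between the two laws of the list is therefore at most $X$ in every case, and is zero if $K$ is bad.

For $K<k\le M$, both kernels emit a blank, so $D_k=0$. For $k\le K$, the past is blank. Both kernels then display a message with the same probability, and with the same conditional law of $(\omega,\omega')$. Thus $D_k=0$ for bad $k$. For good $k$, the chain rule, (7) and (8) give

$$
D_k\le\frac{\mathbb E[X;K=k]}{\Pr\{K\ge k\}}\le t_k-t_{k-1}.
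$$

If $K$ is good, it follows that $S_M\le t_K\le\tau+\eta$. If $K$ is bad, then $S_T=S_M\le t_{K-1}\le\xi$.

*Step 5: the last output.* In the second case, $Q_T\ge\pi/2$ gives $D_T\le J+\log2\le y+\log4$. In the third case $m\le3e^y$, so

$$
D_T\le\log\frac1{w_m}\le y+\log12+2\log(1+\log3+y)\le y+2\log(1+y)+4 .
$$

Since $\tau+y=\xi$ and $\eta\le1$, we obtain $S_T\le\lambda(\xi)$. This proves (a).

For (b), apply Lemma 1 with $J=H_\rho(r;\Lambda)$. The schedule no longer depends on $\theta$, so the auxiliary kernels may use $r$ and $y$. Replace the list by a uniformly random subset of $\Lambda_r$ of size $m=\lceil e^y\rceil\le e^J$, and let $Q_T$ be uniform on that subset.

By maximality, $\Lambda_r$ contains a point $\theta^*$ within distance $r$ of $\theta$. When $K$ is good, the system conditions the subset to contain $\theta^*$, and later outputs $\theta^*$. The conditioning has divergence $J-\log m\le X$, so Step 4 is unchanged. Finally, $D_T=\log m\le y+\log2$. ∎

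Theorem 2 constructs the system kernels. It shows that Theorem 1 is essentially complete as a statement about *all* systems indexed by $\Lambda$, which is the generality of (1). A particular plant may obey stronger bounds.

The logarithm in Theorem 1(b) cannot be removed. Let $\Lambda$ be a circle of length one, let $T=1$, let $Q_1$ be uniform, and take $\hat\theta_1=Y_1$. For $a\ge1$, give $P_{\theta,1}$ the density $a^{-1}(2\rho(\cdot,\theta))^{1/a-1}$. Then

$$
S_1=a-1-\log a,\qquad \mathbb E_\theta\log\frac1{2\rho(\hat\theta_1,\theta)}=a .
$$

For every $\pi$ and $r\le1/2$, the average of $\pi(B(\theta,r))$ over $\theta$ is $2r$. By Jensen's inequality, the budget $S_1+c$ is balanced only if $c\ge1+\log a\ge1+\log(1+S_1)$.

At a single scale, however, the logarithm disappears.

**Corollary 1.** Let $\theta$ be uniform on an $\varepsilon$-separated set of $e^H\ge2$ points. Write $\mathbb P$ for the joint law and put $C=\{\hat\theta_T=\theta\}$. Every set-up satisfies

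$$
H\,\mathbb P\{C,\ S_T\le s\}\le\mathbb E(S_T\wedge s)+\log2\qquad(0\le s\le\infty). \tag{9}
$$

Conversely, suppose that a finite $\xi\ge0$ and an event $C'$ satisfy $H\Pr\{C',\xi\le s\}\le\mathbb E(\xi\wedge s)$ for all $s$. Then for each $\eta\in(0,1]$, some set-up has, under every $\theta$ and in a suitable coupling,

$$
S_T\le\xi+\log2+\eta,\qquad\Pr(C'\setminus C)\le\eta .
$$

*Proof.* Use $f=H1_{\{\theta\}}$ in (3). By Jensen's inequality, the average of $\log(1+e^H\pi\{\theta\})$ is at most $\log2$. For the converse, use Theorem 2(b) with $r=\varepsilon/2$ on $C'$ and $r=\infty$ elsewhere. ∎

Taking $s=\infty$ in (9) gives (1). To see what the other values add, fix budgets $0=s_0<s_1<\dots<s_k<\infty$ and probabilities $0=p_0\le p_1\le\dots\le p_k\le1$. The requirements $\mathbb P\{C,S_T\le s_j\}\ge p_j$ force

$$
p_jH\le\sum_{i=1}^j(1-p_{i-1})(s_i-s_{i-1})+\log2\qquad(1\le j\le k).
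$$

Without the $\log2$, these inequalities are sufficient in the sense of Corollary 1.

For example, take the probabilities $(1/2,3/4,1)$ at the budgets $(H/2,3H/4,10H)$. Each requirement alone can be met in that sense, and (1) does not exclude their combination. The inequality for $j=2$ excludes it whenever $H>8\log2$.

## V. Pathwise limits of identification

### A. The sharp bound for concave costs

Inequality (1) is the linear case of the next result.

**Theorem 3.** In the setting of Corollary 1, let $p=\mathbb P(C)$. For every continuous, concave, nondecreasing $\varphi$ with $\varphi(0)=0$,

$$
\mathbb E\,\varphi(S_T+\log2)\ge p\int_0^\infty\varphi(Hx)\,e^{-x}\,dx .
$$

In particular, $\mathbb E(S_T+\log2)^a\ge p\,\Gamma(1+a)H^a$ for $0<a\le1$.

*Proof.* Put $\xi=S_T+\log2$ and $F(s)=\mathbb E(\xi\wedge s)$, so that $F'(s)=\mathbb P\{\xi>s\}$ almost everywhere. By (9),

$$
F(s)\ge H\,\mathbb P\{C,\xi\le s\}\ge H\big(p-F'(s)\big).
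$$

Integration gives $F(s)\ge pH(1-e^{-s/H})$. This is the claim for $\varphi(x)=x\wedge s$. Every admissible $\varphi$ is a nonnegative mixture of these functions over $s\in(0,\infty]$. ∎

The bound is sharp for all $\varphi$ at once, up to the shifts in Corollary 1. Indeed, let $C'$ have probability $p$. Let $\xi$ be exponential with mean $H$ given $C'$, and zero otherwise. This pair satisfies the sufficient condition with equality.

When $p=1$ and $\mathbb E\xi=H$, that condition is the "new better than used in expectation" property of reliability theory. There the comparison with the exponential law is classical [16].

### B. Critical separation without moments

Let $e_T=\inf_{\hat\theta_T}\sup_{\theta\in\Lambda}\mathbb E_\theta\,\rho(\hat\theta_T,\theta)$ be the minimax error under a given controller.

**Theorem 4.** If $0<H=H_\rho(\varepsilon;\Lambda)<\infty$, then for all auxiliary kernels and all $s\in[0,\infty]$,

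$$
e_T\ge\frac\varepsilon2\,\inf_{\theta\in\Lambda}\Big[\Pi_\theta\{S_T\le s\}-\frac{\mathbb E_\theta(S_T\wedge s)+\log2}H\Big].
$$

*Proof.* Fix an algorithm. The open balls of radius $\varepsilon/2$ about the points of $\Lambda_\varepsilon$ are disjoint, so one of them, centered at some $\theta$, has $\pi$-mass at most $e^{-H}$. Apply (3) with $f$ equal to $H$ on that ball and zero elsewhere. It follows that $\Pi_\theta\{\rho(\hat\theta_T,\theta)\ge\varepsilon/2\}$ is at least the bracket. ∎

The choices $Q_t=P_{\hat\theta_{t-1},t}$ and $s=\infty$ recover [1, Theorem 2]. A finite $s$ can give a nontrivial bound even when the cumulative prediction error has infinite mean.

### C. Identification with positive probability implies small entropy

At one horizon, the success probability must multiply the entropy, by Corollary 1. If success is required at all large horizons, this factor disappears. The next result is a pathwise counterpart of [1, Theorem 3] and of the bounds for almost every parameter in [17], [18]. It assumes no concentration of the likelihood ratios.

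**Theorem 5.** Let the kernels and the controller be defined for all times, and let $(\hat\theta_T)$ be a sequence of algorithms. Fix numbers $\varepsilon_T>0$ and $s_T\to\infty$. Suppose that for every $\theta\in\Lambda$,

$$
\Pi_\theta\{S_T\le s_T\text{ and }\rho(\hat\theta_T,\theta)\le\varepsilon_T\text{ for all large }T\}>0 .
$$

Then for every $c>1$ we can write $\Lambda=\bigcup_{k\ge1}\Lambda^k$, where $H_\rho(3\varepsilon_T;\Lambda^k)\le cs_T$ for all $T\ge k$.

*Proof.* Let $\pi_T$ be the law of $\hat\theta_T$ under $\mathbb Q$, and set

$$
\Lambda^k=\{\theta\in\Lambda:\ \pi_T(B(\theta,\varepsilon_T))>e^{-cs_T}\text{ for all }T\ge k\}.
$$

The entropy bound follows from disjointness of balls. It remains to show that these sets cover $\Lambda$.

Suppose that $\theta$ lies in none of them, and write $B_T=B(\theta,\varepsilon_T)$. Then $\pi_T(B_T)\le e^{-cs_T}$ for all $T$ in an infinite set $\mathcal T$. Let $E_T=\{S_T\le s_T,\ \hat\theta_T\in B_T\}$ and $E=\liminf_TE_T$.

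Fix $m$. For $T>m$, apply (3) to the kernels after time $m$, given $Z^m$, with $f=cs_T1_{B_T}$ and $s=s_T$. This gives

$$
cs_T\,\Pi_\theta(E_T\mid Z^m)\le s_T+\log(1+L_T),\qquad L_T=e^{cs_T}\,\mathbb Q(\hat\theta_T\in B_T\mid Z^m).
$$

For $T\in\mathcal T$, the $\mathbb Q$-mean of $L_T$ is at most one. By Fatou's lemma, $\liminf_{T\in\mathcal T}L_T$ is finite $\mathbb Q$-a.s. It is also finite $\Pi_\theta$-a.s. on $\{S_m<\infty\}$, since there the first $m$ system kernels are absolutely continuous with respect to the auxiliary ones.

A second use of Fatou's lemma gives $\Pi_\theta(E\mid Z^m)\le1/c$ on $\{S_m<\infty\}$. On the complement, this conditional probability is zero. Letting $m\to\infty$, Lévy's zero–one law gives $1_E\le1/c$ a.s. Hence $\Pi_\theta(E)=0$, a contradiction. ∎

No $c<1$ is possible. On $\{0,1\}^{\mathbb N}$, let the distance be $2^{-i}$ when the longest common prefix has length $i$. Let $Y_t$ be the $t$th bit of $\theta$ and let $Q_t$ be a fair coin. The hypothesis holds with $s_T=T\log2$ and $\varepsilon_T=2^{-T}$. For $c<1$, each $\Lambda^k$ would have fair-coin measure zero.

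## VI. Pathwise rates in adaptive control

We return to the plant of [1],

$$
Y_{t+1}=AY_t+U_t+V_{t+1},\qquad A\in\Lambda=\{A\in\mathbb R^{n\times n}:\|A\|\le1\},
$$

where $\|\cdot\|$ is the spectral norm. The law of $Y_1$ is arbitrary but does not depend on $A$. The disturbances are i.i.d., independent of $Y_1$, with mean zero and covariance $\sigma^2I$. We assume that for some $\iota>0$,

$$
D\big(\operatorname{Law}(V+x)\,\big\|\,\operatorname{Law}(V)\big)\le\tfrac\iota2|x|^2\qquad(x\in\mathbb R^n).
$$

This holds with $\iota=1/\sigma^2$ for Gaussian noise and with $\iota=2/\sigma^2$ for independent Laplace coordinates.

Define the realized regret and a noise event by

$$
R_T=\sum_{t=1}^T|AY_t+U_t|^2,\qquad 
\mathcal V_T=\Big\{\sum_{t=2}^TV_tV_t^{\mathsf T}\succeq\tfrac34\sigma^2TI\Big\}.
$$

By the strong law of large numbers, $\mathcal V_T$ holds for all large $T$ a.s. In particular $\delta_T=\Pr(\mathcal V_T^c)\to0$, at a rate that does not involve the controller.

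**Theorem 6.** The following hold for every controller.

(a) If $0<\varepsilon\le\sigma^2/8$ and $\Pi_A\{R_T\le\varepsilon T\}\ge p$ for all $A\in\Lambda$, then

$$
T\ge\frac1{\iota\varepsilon}\Big[(p-\delta_T)\,n^2\log\frac{\sigma^2}{4\varepsilon}-2\log2\Big].
$$

(b) For $d\ge0$, the set of $A\in\Lambda$ for which $\limsup_T\iota R_T/\log T\le d$ with positive probability has packing dimension at most $d$. In particular, for Lebesgue-almost every $A$, we have $\limsup_TR_T/\log T\ge n^2/\iota$ a.s.

Logarithmic lower bounds for adaptive regulation are classical [19]–[21]. The order $\varepsilon^{-1}\log(1/\varepsilon)$ in (a) is that of [1, Theorem 4], which assumes Gaussian noise, persistent excitation and a bound on the expected regret. Here none of the three is needed.

*Proof.* We use the estimator of [1], [19],

$$
\hat A_T=-\Big(\sum_{t=1}^TU_tY_t^{\mathsf T}\Big)G_T^{-1},\qquad G_T=\sum_{t=1}^TY_tY_t^{\mathsf T},
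$$

with $\hat A_T=0$ if $G_T$ is singular. Small regret provides the excitation it needs, as shown in Appendix II.

**Lemma 2.** On $\mathcal V_T\cap\{R_T\le\sigma^2T/8\}$, we have $\|\hat A_T-A\|^2\le4R_T/(\sigma^2T)$.

Let $Q_1$ be the law of $Y_1$, and let $Q_t$ be the noise law for $t\ge2$. Then $S_T\le\iota R_T/2$.

(a) Put $r=2\sqrt\varepsilon/\sigma$ and $h=n^2\log(1/r)>0$. The average of $\pi(B(A,r))$ over uniform $A\in\Lambda$ is at most $r^{n^2}$. So some $A$ has $\pi(B(A,r))\le e^{-h}$. Apply (3) with $f=h1_{B(A,r)}$ and $s=\iota\varepsilon T/2$. By Lemma 2,

$$
h(p-\delta_T)\le\iota\varepsilon T/2+\log2,
$$

which is the claim.

(b) Fix $d'>d$ and $c>1$. By Lemma 2, the set in question satisfies the hypothesis of Theorem 5 with $s_T=(d'/2)\log T$ and $\varepsilon_T=T^{-1/2}\log(T+1)$. It is therefore a countable union of sets of upper box dimension at most $cd'$. Hence its packing dimension is at most $cd'$. Let $c\downarrow1$ and $d'\downarrow d$. The last assertion follows because sets of packing dimension below $n^2$ are Lebesgue-null. ∎

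## VII. Conclusion

The balance condition (2) describes the possible joint behavior of accumulated divergence and identification error on every uncertainty set. It is accurate to a logarithmic term in general, and to one bit in each direction at a single scale. Kolmogorov entropy alone cannot provide such a description, even within a constant factor. We have not optimized the coefficient of the logarithm. It would also be useful to know which balanced laws remain attainable when the plant has a prescribed structure.

## Appendix I. Proof of Lemma 1

Let $q$ be the quantile function of $\xi$. After extending the probability space, choose $\alpha$ uniform on $(0,1)$ with $\xi=q(\alpha)$ a.s. Put $\zeta=\xi-J$ and

$$
g(t,v)=t-\mathbb E\big[(t-\zeta)_+;\ \alpha\le v\big]\qquad(t\ge0,\ 0\le v<1).
$$

This is finite, because for $v>0$ the hypothesis gives $\mathbb E[J;\alpha\le v]\le\mathbb E[J;\xi\le q(v)]\le q(v)$. The function $g$ is jointly continuous and nonincreasing in $v$. It increases in $t$ with slope at least $1-v$, and $g(0,v)\le0$.

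Take $v>0$ and $t=q(v)$. On $\{\alpha\le v\}$ we have $\xi\le t$, and so $(t-\zeta)_+=t-\xi+J$. Therefore

$$
g(t,v)\ge t-\mathbb E(t-\xi)_+-\mathbb E[J;\xi\le t]=\mathbb E(\xi\wedge t)-\mathbb E[J;\xi\le t]\ge0 .
$$

Thus $g(\cdot,v)$ has a unique zero $\kappa(v)\in[0,q(v)]$. With $\kappa(0)=0$, the properties of $g$ make $\kappa$ continuous and nondecreasing on $[0,1)$. Define

$$
\tau=\max\{\kappa(\alpha),\zeta\},\qquad X=\tau-\zeta=(\kappa(\alpha)-\zeta)_+ .
$$

Then $0\le\tau\le\xi$, $X\ge0$, and $J-X=\xi-\tau\ge0$.

Let $\kappa^*=\sup_{v<1}\kappa(v)$. For $0\le t<\kappa^*$, the set $\{v:\kappa(v)\le t\}$ is an interval $[0,v_t]$ with $\kappa(v_t)=t$. Hence $\{\tau\le t\}=\{\alpha\le v_t,\ \zeta\le t\}$, and the equation $g(t,v_t)=0$ reads

$$
\mathbb E[t-\zeta;\ \tau\le t]=t .
$$

Subtracting $\mathbb E(t-\tau)_+$ from both sides gives

$$
\mathbb E[X;\tau\le t]=\mathbb E(\tau\wedge t)=\int_0^t\Pr\{\tau>u\}\,du\qquad(0\le t<\kappa^*). \tag{10}
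$$

It remains to show that $X=0$ a.s. on $\{\tau\ge\kappa^*\}$. If $X>0$ and $\tau\ge\kappa^*$, then $\tau=\kappa(\alpha)=\kappa^*$. Whenever $\kappa(v)=\kappa(v')=\kappa^*$ with $v<v'<1$, we have

$$
\mathbb E[X;\ v<\alpha\le v']=g(\kappa^*,v)-g(\kappa^*,v')=0 .
$$

So $X=0$ a.s. on $\{\kappa(\alpha)=\kappa^*\}$, as required.

Together with (10), this shows that the measure $\mathbb E[X;\tau\in du]$ has density $\Pr\{\tau>u\}\,1\{u<\kappa^*\}$. This proves (7). ∎

## Appendix II. Proof of Lemma 2

Put $x_t=AY_t+U_t$, so that $Y_t=V_t+x_{t-1}$ for $t\ge2$. The inequality $(a+b)^2\ge a^2/2-b^2$ shows that, on the stated event,

$$
G_T\succeq\frac12\sum_{t=2}^TV_tV_t^{\mathsf T}-R_TI\succeq\frac{\sigma^2T}4I .
$$

Let $\mathbf X$ and $\mathbf Y$ be the matrices with columns $x_t$ and $Y_t$, $t\le T$. Then $A-\hat A_T=\mathbf X\mathbf Y^{\mathsf T}G_T^{-1}$. The claim follows from

$$
\|\mathbf X\|^2\le R_T,\qquad\|\mathbf Y^{\mathsf T}G_T^{-1}\|^2=\|G_T^{-1}\|\le\frac4{\sigma^2T}.\qquad∎
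$$
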